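# Structural tests in additive regression under rough Gaussian perturbations of an arbitrary design

Claude

*Autonomous unpublished manuscript*

We study which designs allow one component of an additive regression model to be tested as efficiently as if the others were known. The model has a fixed number of components, Hölder smoothness above $1/2$, and Gaussian errors independent of the design. Take any design in the unit cube and add to its $i$-th point the value at time $i/n$ of a nondegenerate Gaussian path with roughness index $H<1$ and arbitrarily small fixed amplitude. We prove that, almost surely and on every interval that is well populated by the tested covariate, Haar least squares reproduces to first order the oracle's linear smoothers and quadratic tests of polynomially growing dimension. This gives the adaptive rate for testing polynomial structure, and the oracle's exact asymptotic maximin power against Haar alternatives. Pairs of covariates need no density. The design may be a single curve, arbitrarily close to a line on which all covariates coincide. The restriction $H<1$ is sharp: on every curve of finite length with absolutely continuous marginals, all tests fall short of that maximin power.

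KEY WORDS: Additive models; Concurvity; Design regularity; Fractional Brownian motion; Haar basis; Hypothesis testing; Oracle property

## 1. INTRODUCTION

In nonparametric regression on $d$ covariates, the data must fill a $d$-dimensional region before the regression function can be recovered there. The additive model

$$F(x)=f_1(x_1)+\dots+f_d(x_d)$$

is the standard way around this difficulty. Its main justification is the *oracle property*: inference on one component can be as accurate as if the other components were known. Stone (1985) established this for rates of estimation. Mammen, Linton and Nielsen (1999) obtained it for limit laws, and Horowitz, Klemelä and Mammen (2006) for minimax constants.

For testing, the univariate benchmark is the separation rate $n^{-2s/(4s+1)}$ against alternatives of smoothness $s$, see Ingster (1993). Spokoiny (1996) showed that $n$ must be replaced by $n/\sqrt{\log\log n}$ when $s$ is unknown. Härdle, Sperlich and Spokoiny (2001) brought this theory to additive models. They fit a long Haar sum to every component and test whether the first one is a polynomial. Their level result holds for deterministic and quite irregular designs. Their power bound, however, contains the norm of a block of the inverse Gram matrix, and gives the oracle rate when this norm is assumed bounded. This leaves open which irregular designs actually have the oracle property.

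The later theory relies on pairs of covariates being spread over the plane, or assumes the required geometry directly. The results above and the tests of Fan and Jiang (2005) use joint densities. So does the work of Jiang, Fan and Fan (2010) on highly correlated covariates, of Gregory, Mammen and Wahl (2021) on sparse models, and of Jirak, Meister and Rohde (2026) on asymptotic equivalence. Wahl (2014) assumes a positive angle between the component spaces and obtains oracle constants under an additional Hilbert–Schmidt condition. For nonstationary data, Vogt (2012) uses local stationarity and Schienle (2011) uses recurrence of all pairs. Dong and Linton (2018) combine regressors with different types of persistence.

Persistent covariates observed frequently over a fixed period behave differently. The design points then lie on one curve, and more data only trace that curve more finely. There is no ergodic averaging, and a pair of covariates may occupy a set of area zero. If the covariates also share a trend, the design is close to exact concurvity in the sense of Buja, Hastie and Tibshirani (1989). Even identification is then in doubt.

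We show that for such designs the oracle property is governed by roughness. Start from an *arbitrary* bounded design and perturb it by one nondegenerate Gaussian path of index $H<1$, for example a small multiple of fractional Brownian motion. Consider any interval that the tested covariate itself populates well. For every $\varepsilon>0$, we prove that the nuisance components remove a vanishing share of the information in all but $n^\varepsilon$ directions, and leave a share of at least $n^{-\varepsilon}$ in every direction. With Gaussian errors and components of Hölder order above $1/2$, the oracle's testing rate and its exact maximin power against Haar alternatives follow. Conversely, a fixed amount of that power is lost on every curve of finite length with absolutely continuous marginals.

The threshold comes from a count. Cut time into blocks of length $r$. The Gaussian path contains about $r^{-1}$ independent translations of these blocks, each of size $r^H$. At spatial resolution $r^H$ an additive function has only about $r^{-H}$ parameters, and $r^{-H}\ll r^{-1}$ precisely when $H<1$. We use this to show that an additive function which is small on the design is also small on a full-dimensional cube around almost every design point.

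Several ingredients are borrowed. Our roughness condition is a form of the local nondeterminism of Berman (1973). Randomly perturbing a worst-case input is the viewpoint of Spielman and Teng (2004), and the regularizing effect of rough paths is familiar from Catellier and Gubinelli (2016). The proofs use the matrix inequalities of Tropp (2011, 2012) and a reweighting lemma of Cohen et al. (2015).

Section 2 describes the procedure and Section 3 states the results. Section 4 gives examples. The proofs are collected in Section 5.

### 1.1 Model and testing problem

We observe

$$Y_i=f_1(X_{i,1})+\dots+f_d(X_{i,d})+\sigma\xi_i,\qquad i=1,\dots,n, \tag{1}$$

where $d\ge2$ is fixed and $\sigma>0$ is known. The $\xi_i$ are independent standard normal variables, independent of the design. The null hypothesis states that $f_1$ is a polynomial of degree at most $q$ on an interval $I$.

Levels, powers and the expectation $\boldsymbol E_F$ are always conditional on the design. In particular, the least favorable components may depend on it. We identify a function with the vector of its values at the design points. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_n$ for the unnormalized Euclidean product and norm in $\mathbb R^n$.

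## 2. TESTING PROCEDURE

Fix $\gamma\in(0,1)$ and put $h=2^{-\lceil\gamma\log_2n\rceil}$. The intervals $[kh,(k+1)h)$, $k\in\mathbb Z$, are called *cells*. Unless another mesh is named, a *step function* is a function constant on each cell, that is, a Haar sum of resolution $h$. The interval $I$ is a union of cells.

### 2.1 The case of known nuisance components

Let $\mathcal H\subset\mathbb R^n$ be the space of step functions of $x_1$ that vanish outside $I$ and sum to zero over the design. Let $P$ be the orthogonal projector onto $\mathcal H$, and put $\theta=Pf_1$. An oracle who knows $f_2,\dots,f_d$ computes

$$\tilde\theta=P(Y-f_2-\dots-f_d)\sim\mathcal N(\theta,\sigma^2\mathrm{Id}).$$

A *weight operator* is a nonzero symmetric operator $W$ on $\mathcal H$ with $0\preceq W\preceq\mathrm{Id}$. It may depend on the design. With $w=(\operatorname{tr}W^2)^{1/2}$, it defines the linear smoother $W\tilde\theta$ and the test statistic

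$$\tilde T(W)=\frac{\langle\tilde\theta,W\tilde\theta\rangle-\sigma^2\operatorname{tr}W}{\sqrt2\,\sigma^2w},\qquad\text{with mean}\quad\tau(W)=\frac{\langle\theta,W\theta\rangle}{\sqrt2\,\sigma^2w}.$$

Projectors give $\chi^2$ tests. Tapered weights give tests of the type studied by Ermakov (1990).

### 2.2 Test statistic for unknown nuisance components

Let $\mathcal G$ be spanned by all step functions of $x_2,\dots,x_d$ (one variable at a time) and by the step functions of $x_1$ that are constant on $I$. Let $\Pi$ be the orthogonal projector onto $\mathcal G$. The *information operator* on $\mathcal H$ is $S=P(\mathrm{Id}-\Pi)$. It satisfies

$$\langle\theta,S\theta\rangle=\min_{g\in\mathcal G}\|\theta+g\|_n^2,\qquad\theta\in\mathcal H. \tag{2}$$

Its eigenvalues lie in $[0,1]$. They are the shares of the oracle's information that survive the fitting of the nuisance.

When $S$ is invertible, the least squares estimate $\hat\theta=S^{-1}P(\mathrm{Id}-\Pi)Y$ has covariance $\sigma^2S^{-1}$. We set

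$$\hat T(W)=\frac{\langle\hat\theta,W\hat\theta\rangle-\sigma^2\operatorname{tr}(WS^{-1})}{\sqrt2\,\sigma^2w}.$$

### 2.3 A multiscale test

Let $I$ have dyadic rational endpoints, and fix an integer $s^*\ge\max(q,1)$. Let $J$ run over the powers of two in $[n^{1/(4s^*+1)},n^{2/3}]$.

Apply $P$ to the piecewise polynomials of degree at most $s^*$ on $J$ equal pieces of $I$. Within the resulting space, take the orthogonal complement of the image of the polynomials of degree at most $q$. Let $W_J$ be the projector onto this complement. The test is

$$\phi^*=\mathbf 1\Big\{\max_J\hat T(W_J)>3\sqrt{\log\log n}\Big\}.$$

It uses no knowledge of how the design was generated.

## 3. MAIN RESULTS

### 3.1 Assumptions

**Condition (R).** *The design is $X_i=x_i+G(i/n)$. The baseline points $x_1,\dots,x_n\in[0,1]^d$ are deterministic and arbitrary, and may change with $n$. The process $G$ is a fixed centered Gaussian process on $[0,2]$ with values in $\mathbb R^d$ and bounded variances. For some $H\in(0,1)$ and $C_G<\infty$,*

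$$\Big(\sum_ku_k^\top\psi(t_k)\Big)^2\le C_G\operatorname{Var}\Big(\sum_ku_k^\top G(t_k)\Big)\int(1+|\lambda|)^{2H+1}|\hat\psi(\lambda)|^2d\lambda \tag{3}$$

*for all finite families $t_k\in[0,2]$, $u_k\in\mathbb R^d$, and all smooth $\mathbb R^d$-valued $\psi$ with compact support in $(0,2)$. Here $\hat\psi$ is the Fourier transform.*

Inequality (3) says that $G$ is at least as rough as fractional Brownian motion of index $H$ in every direction. It survives multiplication of $G$ by any nonzero constant.

The next requirement concerns the tested covariate alone and can be checked from the data. Let $N_A$ be the number of $i$ with $X_{i,1}\in A$. We call $I$ *well populated* if

$$|I|\ge1/\log n\qquad\text{and}\qquad N_A\ge nh/\log n\quad\text{for every cell }A\subset I .$$

For a design on a curve, such intervals are described by the occupation measure $\mu_1$. This is the image of Lebesgue measure on $[0,1]$ under the first coordinate of the curve.

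**Lemma 1.** *Let (R) hold with $x_i=x(i/n)$, where $x+G$ is almost surely Hölder continuous of some fixed positive order. Then, almost surely, $\mu_1$ has a continuous density $L_1$, and $\sup_A\sup_{y\in A}|N_A/(nh)-L_1(y)|\to0$.*

Hence every interval with dyadic rational endpoints whose closure lies in the open set $\{L_1>0\}$ is eventually well populated. This open set carries all the mass of $\mu_1$.

**Condition (B).** *There are step functions $\bar f_m$ with $\sum_m\|f_m-\bar f_m\|_n\le C_0\sigma$, for a fixed constant $C_0$.*

Fix $\beta\in(1/2,1]$ and $L>0$. Let $\mathcal C$ be the class of functions with $|f(y)-f(y')|\le L|y-y'|^\beta$. If $\gamma\ge1/(2\beta)$, then $\sqrt n\,h^\beta\le1$. So (B) holds whenever each component is in $\mathcal C$ or is a step function.

### 3.2 Asymptotic properties of the test

The first result concerns the design only.

**Theorem 1.** *Let (R) hold and let $\varepsilon>0$. There are $\delta>0$ and $n_0$, not depending on the baseline points, such that for $n\ge n_0$ the following holds with probability at least $1-n^{-2}$. For every well populated interval $I$:*

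*(a) all eigenvalues of $S$ are at least $n^{-\varepsilon}$;*

*(b) at most $n^\varepsilon$ eigenvalues of $S$ are smaller than $1-n^{-\delta}$.*

The dimension of $\mathcal H$ is about $n^\gamma$, and $\gamma$ may be close to one. The exceptional directions are therefore too few to affect a nonparametric procedure.

**Theorem 2.** *Let (R) hold and let $a>0$. There are $\delta>0$ and $n_0$ such that for $n\ge n_0$, with probability at least $1-n^{-2}$, the design has the following property. For every well populated $I$, every weight operator with $w\ge n^a$, and every $F$ satisfying (B),*

$$\boldsymbol E_F\|W\hat\theta-W\tilde\theta\|_n^2\le n^{-\delta}\sigma^2w^2, \tag{4}$$

$$\boldsymbol E_F\{\hat T(W)-\tilde T(W)\}^2\le n^{-\delta}\{1+\tau(W)\}. \tag{5}$$

The quantity $\sigma^2w^2$ is the variance part of the risk of the oracle's smoother. So the ratio of the two risks tends to one. By the Borel–Cantelli lemma, both theorems hold almost surely for all large $n$.

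In the next two results we take $\max\{2/3,1/(2\beta)\}<\gamma<1$, and $I$ is a fixed interval with dyadic rational endpoints.

**Theorem 3.** *Let (R) hold and let all components belong to $\mathcal C$. Almost surely on the event $\liminf_n\min_{A\subset I}N_A/(nh)>0$, the following is true.*

*The type I error probability of $\phi^*$ tends to zero uniformly over the null. For every $s\in(1/2,s^*]$ and every Hölder ball of order $s$ on $I$, there is $C_1$, depending on the design sequence, such that the power of $\phi^*$ tends to one uniformly over the $f_1$ in this ball with*

$$\inf_{\deg g\le q}\|f_1-g\|_{L_2(I)}\ge C_1\Big(\frac{\sqrt{\log\log n}}{n}\Big)^{2s/(4s+1)} .$$

This is the adaptive rate of the univariate problem.

To compare exact powers we use the Haar alternatives at one resolution. Let $J$ be a power of two with $n^a\le J\le n^{a'}$, where $0<a<a'<2/(4\beta+1)$. Define $\mathcal H_J$ as $\mathcal H$, but with mesh $1/J$. Let $P_J$ be its projector and $D$ its dimension. Suppose that $f_1$ is a step function of mesh $1/J$ and that $f_2,\dots,f_d\in\mathcal C$. For fixed $\tau>0$, consider

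$$H_0:\ f_1\text{ is constant on }I\qquad\text{against}\qquad H_1:\ \|P_Jf_1\|_n^2\ge\sigma^2\tau\sqrt{2D}.$$

Let $\pi_n$ be the largest worst-case power among all tests of level $\alpha\in(0,1)$. When $D\to\infty$, the corresponding quantity for the oracle tends to $\Phi(\tau-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 4.** *(a) Let (R) hold. Almost surely on the event that $I$ is well populated for all large $n$,*

$$\pi_n\to\Phi(\tau-z_\alpha).$$

*The limit is attained by a test based on $\hat T(P_J)$.*

*(b) Let instead $X_i=x(i/n)$, where $x:[0,1]\to\mathbb R^d$ is a continuous curve of finite length. Suppose that the occupation measures $\mu_1,\mu_2$ of its first two coordinates are absolutely continuous and that $\mu_1(I)>0$. Then there is $c>0$, depending only on $x$ and $I$, such that*

$$\limsup_n\pi_n\le\Phi\{(1-c)\tau-z_\alpha\}.$$

*Remark 3.1.* Part (a) and Lemma 1 supply curves of any Hölder order below one on which the oracle's power is attained. Part (b) covers every Lipschitz curve with marginal densities. In this sense the critical order is exactly one.

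*Remark 3.2.* Theorem 1 allows a loss of $n^\varepsilon$ in a few directions. It therefore replaces the bounded-norm condition of Härdle et al. (2001) rather than verifying it, and it does not give root-$n$ inference for linear functionals. Theorem 4(b) concerns the constant. It does not decide on which curves of finite length the oracle rate survives.

### 3.3 Extensions

#### 3.3.1 Unknown variance

Under the conditions of Theorem 2, the space $\mathcal H+\mathcal G$ has dimension $O(n^\gamma\log n)$. The residual variance estimate therefore has relative error $O_P(n^{-1/2})$. Theorem 1 gives $\operatorname{tr}(WS^{-1})/w=O(\sqrt{n^\gamma\log n})$. Substituting the estimate for $\sigma^2$ thus changes $\hat T(W)$ by $o_P(1+|\hat T(W)|)$, and Theorems 3 and 4(a) remain valid.

#### 3.3.2 Several components

Condition (R) is symmetric in the coordinates. The almost sure statements hold for all $d$ components at once.

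## 4. EXAMPLES

*Gaussian models.* Suppose that $G$ is stationary with spectral density matrix at least $c(1+|\lambda|)^{-2H-1}I_d$. Fourier inversion of $\psi(t)$ and the Cauchy–Schwarz inequality give (3). This covers nonsingular linear mixtures of independent Matérn processes of smoothness below one. The same argument, applied to $\psi(t)-\psi(0)$, covers $G=\Sigma B^H$. Here $B^H$ is a $d$-dimensional fractional Brownian motion and $\Sigma$ is any nonsingular matrix.

*Diffusions.* Almost sure statements carry over to any design process whose law is absolutely continuous with respect to one of these. By Girsanov's theorem this includes $dX=b(t,X)\,dt+\Sigma\,dB^{1/2}$, $X(0)=0$, with bounded measurable $b$.

*A common trend.* On the line $x(t)=(t,\dots,t)$ only the sum of the components is identified. A perturbation that is small in $C^1$ does not help, since $X_1$ remains a Lipschitz function of $X_2$. After adding $\epsilon B^H$, with any $\epsilon>0$ and $H<1$, Theorems 1–3 and 4(a) apply. For $H>1/2$, every pair of covariates still occupies a set of area zero.

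*Identification.* In the setting of Lemma 1, almost every path has the following property. If Hölder continuous functions satisfy $\sum_mf_m(X_m(t))=0$ for all $t\in[0,1]$, then $f_1$ is constant on every interval where $L_1>0$. Indeed, let $\beta'>0$ be their Hölder order and let $\bar f_1$ be the step approximation of $f_1$. Theorem 1(a) gives $n^{-1}\|P\bar f_1\|_n^2\le Cn^\varepsilon h^{2\beta'}$, which tends to zero for small $\varepsilon$.

## 5. PROOFS

Throughout, $n$ is large and constants do not depend on the baseline points. The symbol $\ell$ denotes a factor bounded by a fixed power of $\log n$, and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. Polynomially many such events, with uniform bounds, can be intersected.

### 5.1 Auxiliary results

We use three concentration bounds.

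**(P1)** Let $V_k\in[0,\nu]$ be adapted, with conditional means $m_k$, and let $0<\epsilon\le1/2$. With probability at least $1-2e^{-y}$,

$$\Big|\sum V_k-\sum m_k\Big|\le2\epsilon\min\Big(\sum V_k,\sum m_k\Big)+2\nu y/\epsilon .$$

Indeed, $e^z\le1+z+z^2$ for $|z|\le1$. So the two processes $\exp\{\pm\epsilon\sum(V_k-m_k)/\nu-\epsilon^2\sum m_k/\nu\}$ are supermartingales. This bounds the left side by $\epsilon\sum m_k+\nu y/\epsilon$, and the claim follows. We always take $y=\log^2n$.

**(P2)** (Tropp, 2012, Theorem 1.1.) Let $Z_b$ be independent $k\times k$ matrices with $0\preceq Z_b\preceq\nu I_k$ and $\sum\boldsymbol EZ_b=\mu I_k$. Then $\sum Z_b\succeq(\mu/2)I_k$ with probability at least $1-k\exp\{-\mu/(8\nu)\}$.

**(P3)** (Tropp, 2011, Corollary 1.3.) Let $Z_b$ be $k\times k$ martingale differences with $\|Z_b\|\le\nu$. Let $V$ be the larger of the norms of the sums of the conditional expectations of $Z_bZ_b^\top$ and of $Z_b^\top Z_b$. Then

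$$\boldsymbol P\Big(\Big\|\sum Z_b\Big\|\ge y,\ V\le v\Big)\le2k\exp\Big\{-\frac{y^2/2}{v+\nu y/3}\Big\}.$$

Fix a smooth scalar function $\psi$ that equals $1$ on $[0,1]$ and has compact support in $(-1,2)$. A family of intervals $[t_k,t_k+\rho]$ is *separated* if the intervals $(t_k-\rho,t_k+2\rho)$ are disjoint and lie in $(0,2)$. For such a family put $\psi_k(t)=\psi\{(t-t_k)/\rho\}$.

**Lemma 2.** *There is $c_0\in(0,1]$ with the following property. Given one or two separated families, $G$ has at the design times the law of a centered Gaussian process $G'$ plus one term $c_0\rho^H\sum_k\zeta_k\psi_k$ for each family. The $\zeta_k$ are standard normal in $\mathbb R^d$, and they and $G'$ are all independent.*

*Proof.* We have $(1+|\lambda|)^{2H+1}\le C\rho^{-2H-1}(1+\rho^4\lambda^4)$. By Plancherel's identity and disjointness of supports, the integral in (3) for the function $\sum a_k\psi_k$ is at most $C\rho^{-2H}\sum|a_k|^2$.

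Take the supremum in (3) over $\sum|a_k|^2=1$. This shows that the covariance of $\rho^H\sum\zeta_k\psi_k$ is at most a constant times that of $G$. For small $c_0$, subtracting the covariances of both terms from that of $G$ leaves a positive semidefinite matrix. ∎

Apply the lemma to the single interval with $t_1=(i+k)/n$ and $\rho=k/(2n)$. Its bump vanishes up to time $i/n$. Hence the Gaussian law of $X_{i+k}$ given the first $i\ge0$ design points satisfies

$$\operatorname{Cov}(X_{i+k}\mid X_1,\dots,X_i)\succeq c\,(k/n)^{2H}I_d. \tag{6}$$

### 5.2 Marginal counts and proof of Lemma 1

Put $\nu(\rho)=(\log n)^3(1+nh\rho^{1-H})$.

When $n\rho\in\{1,\dots,n\}$, divide the indices into consecutive *stretches* $b=1,2,\dots$ of size $n\rho$; the last may be shorter. Let $\boldsymbol E_b$ denote conditional expectation given the design points in stretches $1,\dots,b-2$. For a coordinate $m$, let $\varphi_\rho$ be $n^{-1}$ times the sum, over $i>n\rho$, of the corresponding conditional densities of $X_{i,m}$. By (6), $\varphi_\rho$ has Lipschitz constant at most $C\rho^{-2H}$.

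**Lemma 3.** *W.o.p., $|X_{i,m}|\le\log n$ for all $i,m$, and the following hold for every $m$.*

*(a) During any time interval of length $\rho\le1$, at most $\nu(\rho)$ of the $X_{i,m}$ fall in any one interval of length $h$.*

*(b) For $n\rho\in\{1,\dots,n\}$ and every cell $A$ meeting $[-\log n,\log n]$,*

$$\Big|\#\{i:X_{i,m}\in A\}-n\int_A\varphi_\rho\Big|\le\ell\sqrt{nh\,\nu(\rho)} .$$

*Proof.* The first claim is a Gaussian tail bound.

In (a) we may assume $n\rho\ge1$. Let $N$ be the count for one cell and one time interval. By (6) and successive conditioning,

$$\boldsymbol E\binom Nk\le\Gamma^k,\qquad\text{where }\ \Gamma=\sum_{j\le2n\rho}Ch(j/n)^{-H}\le Cnh\rho^{1-H}.$$

Thus $\boldsymbol E\{1+1/(2\Gamma)\}^N\le2$, and $\boldsymbol P\{N>\nu(\rho)/2\}\le2\exp(-c\log^3n)$. The same bound holds conditionally on the earlier design points. An interval of length $h$ meets at most two cells, so (a) follows by a union bound.

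For (b), replace the count in each stretch by zero when it exceeds $\nu(\rho)$. W.o.p. this changes nothing, and it changes the conditional means by less than any power of $n$. The first stretch contributes at most $\nu(\rho)$. Apply (P1) to the remaining even and odd stretches separately, with $\epsilon=\min\{1/2,\sqrt{\nu(\rho)/(nh)}\}$. By (a), the total count is at most $\ell nh$, which gives the bound. ∎

*Proof of Lemma 1.* Let $\alpha_0$ be the Hölder order and fix $0<4b<\min(\alpha_0,\gamma)$. Take $\rho=\lceil n^{1-b}\rceil/n$. By Lemma 3 and the Borel–Cantelli lemma there is $\delta>0$ such that, almost surely for large $n$,

$$|N_A/(nh)-\varphi_\rho(y)|\le n^{-\delta}\qquad\text{for }y\in A,\ |y|\le\log n. \tag{7}$$

Let $B\ni y$ be an interval of length between $n^{-4b}$ and $n^{-3b}$. Between consecutive design times the path moves by $O(n^{-\alpha_0})$. So $n\mu_1(B)$ lies between the counts of two unions of cells, each of length $|B|+O(n^{-\alpha_0}+h)$. By (7), the Lipschitz bound and $N_A\le\ell nh$, we get

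$$\mu_1(B)/|B|=\varphi_\rho(y)+O(n^{-\delta'})$$

for some $\delta'>0$, uniformly on compact sets.

The averages of $\mu_1$ over nested dyadic intervals of lengths $2^{-k}$ and $2^{-k-1}$ therefore differ by a geometrically decreasing amount, uniformly in their location. They converge uniformly to a density $L_1$. The continuous functions $\varphi_\rho$ converge locally uniformly to the same limit, so $L_1$ is continuous. The path is bounded, and (7) completes the proof. ∎

### 5.3 Joint counts

Fix two different coordinates $m,m'$. The *count matrix* of a set of indices has as its $(A,A')$ entry the number of indices in the set with $X_{i,m}\in A$ and $X_{i,m'}\in A'$. Here $A,A'$ run over the cells meeting $[-\log n,\log n]$. There are at most $\ell/h\le n$ such cells.

**Lemma 4.** *There is an integer $p=p(H,\gamma)\ge1$ such that, w.o.p., the count matrix $N$ of every set of indices satisfies*

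$$\operatorname{tr}(NN^\top)^p\le\ell\,(nh)^{2p}.$$

*Proof.* The trace is a polynomial in the entries with nonnegative coefficients. So it suffices to treat the full set of indices.

Write $N=\sum_bN_b$, summing over stretches of size $n\rho$. Replace $N_b$ by zero if one of its row or column sums exceeds $\nu=\nu(\rho)$. W.o.p. this changes nothing, and now $\|N_b\|\le\nu$.

By (6), the entries of $\sum_{b\ge2}\boldsymbol E_bN_b$ are at most $Cnh^2\rho^{-2H}$. Its Hilbert–Schmidt norm is thus at most $\ell nh\rho^{-2H}$.

By the Cauchy–Schwarz inequality, $N_bN_b^\top$ is at most $\nu$ times the diagonal matrix of row sums of $N_b$. The same holds for $N_b^\top N_b$ with column sums. By Lemma 3, the conditional means of any row or column sum add up to at most $\ell nh$ w.o.p. Apply (P3) to $N_b-\boldsymbol E_bN_b$, over even and odd $b$ separately. W.o.p.,

$$\Big\|N-\sum_{b\ge2}\boldsymbol E_bN_b\Big\|\le\ell\sqrt{nh\,\nu}.$$

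Consequently the $k$-th largest singular value of $N$ satisfies

$$s_k\le\ell\,nh\big\{\rho^{-2H}k^{-1/2}+\rho^{(1-H)/2}+(nh)^{-1/2}\big\}.$$

Take $\rho=\lceil nk^{-1/8}\rceil/n$ and use $k\le n$. This gives $s_k\le\ell\,nh\,k^{-c}$ with $c=\min\{(1-H)/16,(1-\gamma)/2\}$. Any $p$ with $2pc>1$ will do. ∎

### 5.4 From design points to cubes

The next lemma is a version, for matrices of arbitrary rank, of the row reweighting result of Cohen et al. (2015).

**Lemma 5.** *Let $M_i$ be finitely many positive semidefinite $k\times k$ matrices, and let $u>0$. There are weights $\omega_i\in[0,1]$, at most $k/u$ of them different from $1$, such that*

$$\omega_iM_i\preceq u\sum_j\omega_jM_j\qquad\text{for all }i.$$

*Proof.* For $\epsilon>0$, minimize

$$\log\det\Big(\epsilon I_k+\sum_je^{-s_j}M_j\Big)+u\sum_js_j$$

over $s_j\ge0$. The function is coercive, so a minimizer exists. Put $\omega_j=e^{-s_j}$ and

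$$l_i=\operatorname{tr}\Big\{\Big(\epsilon I_k+\sum_j\omega_jM_j\Big)^{-1}\omega_iM_i\Big\}.$$

The first order conditions give $l_i\le u$, with equality when $\omega_i<1$. Since $\sum l_i\le k$, at most $k/u$ weights are below one. The bound $l_i\le u$ implies $\omega_iM_i\preceq u(\epsilon I_k+\sum\omega_jM_j)$. Let $\epsilon\to0$ along a subsequence on which the weights converge and the set $\{i:\omega_i<1\}$ is constant. ∎

Fix $0<\eta<\min(\gamma,1-\gamma)$. Let $r$ be the power of two in $(n^{-\eta}/2,n^{-\eta}]$, and put $\Lambda=c_0r^H$. Then $nr\ge1$, $nhr^{1-H}\ge1$ and $h/\Lambda\to0$.

Call the design point $X_i$ *thick* if every sum $F$ of step functions of single coordinates satisfies

$$(2\Lambda)^{-d}\int_{X_i+[-\Lambda,\Lambda]^d}F^2\le\frac{\|F\|_n^2}{nr}. \tag{8}$$

This is a property of the design alone.

**Lemma 6.** *There is $\delta_1>0$ such that, w.o.p., each cell contains the first coordinates of at most $n^{-\delta_1}nh$ points that are not thick.*

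*Proof.* **Step 1: two scales of translation.** Put $\kappa=(1-H)/(13d)$ and $R=\{4\kappa\log(1/r)\}^{1/2}$. Let $\varrho$ be the power of two in $(r^\kappa/2,r^\kappa]$.

Divide $(0,1]$ into *segments* of length $\varrho$ and into *blocks* of length $r$. By Lemma 3, the first segment puts at most $\nu(\varrho)$ points in any cell, and we discard it. Sort the remaining indices into nine classes, according to the numbers of their segment and their block modulo three. It suffices to treat one class.

The segments of the class form a separated family, and so do its blocks. By Lemma 2 we may write, for $i$ in the class,

$$X_i=y_i+U_{s(i)}+V_{b(i)}.$$

Here $s(i)$ and $b(i)$ are the segment and block of $i$, and $y_i=x_i+G'(i/n)$. The vectors $U_s\sim\mathcal N(0,c_0^2\varrho^{2H}I_d)$ and $V_b\sim\mathcal N(0,\Lambda^2I_d)$ are independent of each other and of $y=(y_i)$.

W.o.p. all coordinates of the $y_i$ are bounded by $\log n$. Also w.o.p., within each block and each coordinate, no interval of length $h$ contains more than $\nu(r)$ of them. This follows from Lemma 3(a), because the property is invariant under translation of a block. We condition on such a $y$.

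**Step 2: weights.** Fix a segment $s$, and restrict attention to the indices of the class in that segment. Divide the $m$-th axis into intervals $Q=U_{s,m}+\Lambda[k,k+1)$. Intervals on different axes are regarded as distinct. Products $\mathbf Q=Q_1\times\dots\times Q_d$ are called *boxes*.

Extend $Q$ by $\Lambda$ on both sides, and let $Q^+$ be the union of the cells meeting the result. Then $3\Lambda\le|Q^+|\le4\Lambda$. A point lies in at most $5^d$ of the sets $\mathbf Q^+=\prod_mQ_m^+$.

Let $\mathcal B_i$ be the set of boxes meeting $y_i+U_s+[-R\Lambda,R\Lambda]^d$. For $F=\sum f_m$, let $a_Q$ and $v_Q^2$ be the mean and variance of the relevant $f_m$ under the uniform law on $Q^+$. By additivity,

$$M_i(F):=\sum_{\mathbf Q\in\mathcal B_i}\frac1{|\mathbf Q^+|}\int_{\mathbf Q^+}F^2=\sum_{\mathbf Q\in\mathcal B_i}\Big\{\Big(\sum_ma_{Q_m}\Big)^2+\sum_mv_{Q_m}^2\Big\}.$$

Regard the right side as a quadratic form in free variables $(a_Q,v_Q)$. There are at most $\ell r^{-H}$ of them. Since the grid moves with $U_s$, these forms depend only on $y$. They have integer coefficients, so weights for them can be chosen measurably.

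Apply Lemma 5 with $u=r^{9\kappa d}/(nr)$, and put $M=\sum_i\omega_iM_i$. The weights depend only on $y$, and $\omega_iM_i\le uM$.

Let $\omega_Q^*$ be the largest $\omega_i$ for which $Q$ is a side of a box in $\mathcal B_i$. The inequality $\omega_iM_i\le uM$ shows that $\omega_Q^*$ is at most $u$ times the coefficient of $v_Q^2$ in $M$. Hence

$$\sum_Q\omega_Q^*v_Q^2\le uM(F). \tag{9}$$

**Step 3: concentration.** Condition also on all the $U_s$. Let $\varphi$ be the density of $V_b$, and define the independent quadratic forms

$$Z_b(F)=\sum_{i\in b}\omega_i\sum_{\mathbf Q\in\mathcal B_i}\mathbf 1\{X_i\in\mathbf Q^+\}\,\frac{r^{8\kappa d}}{|\mathbf Q^+|\,\varphi(V_b)}\,F(X_i)^2 .$$

Integrating over $V_b$ gives $\sum_b\boldsymbol EZ_b=r^{8\kappa d}M$.

When an indicator is nonzero, $|V_b|_\infty\le2R\Lambda$. In that case

$$|\mathbf Q^+|\,\varphi(V_b)\ge3^d(2\pi)^{-d/2}e^{-2dR^2}\ge r^{8\kappa d}.$$

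So the fraction in $Z_b$ is at most one, and $\sum_bZ_b(F)\le5^d\|F\|_n^2$.

To bound a single $Z_b$, use

$$F(X_i)^2\le(d+1)\Big\{\Big(\sum_ma_{Q_m}\Big)^2+\sum_m\big(f_m(X_{i,m})-a_{Q_m}\big)^2\Big\}.$$

A block has at most $2nr$ points, so the first term in braces contributes at most $\sum_{i\in b}\omega_iM_i\le2nr\,uM$. Each cell receives at most $\nu(r)$ points of the block. By (9), the remaining terms contribute at most

$$5^d\,\nu(r)\,\frac{4\Lambda}h\sum_Q\omega_Q^*v_Q^2\le\ell\,nr\,uM .$$

Therefore $Z_b\le\ell r^{9\kappa d}M$.

All these forms act on tuples $(f_1,\dots,f_d)$ of step functions on $[-2\log n,2\log n]$, a space of dimension at most $dn$. Pass to the quotient by the kernel of $M$ and use $M$ as the inner product. Then (P2) gives $\sum_bZ_b\ge r^{8\kappa d}M/2$, with failure probability at most $dn\exp(-r^{-\kappa d}/\ell)$. Hence, w.o.p., every $i$ with $\omega_i=1$ satisfies

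$$M_i(F)\le uM(F)\le2\cdot5^d\,r^{\kappa d}\,\frac{\|F\|_n^2}{nr}\qquad\text{for all }F.$$

Suppose also that $|V_{b(i)}|_\infty\le R\Lambda$. Then the box containing $X_i$ belongs to $\mathcal B_i$. Its enlargement contains the cube in (8) and has at most $2^d$ times its volume. Since $r^{\kappa d}\to0$, the point $X_i$ is thick.

**Step 4: the exceptional points.** Call $i$ *exceptional* if $\omega_i<1$ or $|V_{b(i)}|_\infty>R\Lambda$. Summed over all segments, the number of indices with $\omega_i<1$ is at most

$$\varrho^{-1}\,\ell r^{-H}/u\le\ell\,n\,r^{1-H-\kappa-9\kappa d}\le nr^{2\kappa}.$$

The blocks satisfy $|V_b|_\infty>R\Lambda$ independently, each with probability at most $2dr^{2\kappa}$. By (P1), w.o.p. there are at most $Cnr^{2\kappa}$ exceptional indices in all.

The exceptional set depends on $y$ and the $V_b$, but not on the $U_s$. We now condition on $y$ and the $V_b$ only. For a fixed cell, the numbers of exceptional points that the different segments put in it are independent.

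Each of these numbers is at most $\nu(\varrho)$ for every value of $U_s$. This holds on an event of overwhelming probability determined by the conditioning, again by Lemma 3(a) and translation invariance. Their means add up to at most

$$Cnr^{2\kappa}\cdot h\varrho^{-H}\le Cnh\,r^\kappa .$$

By (P1), their sum is at most $\ell\,nh\,r^{\kappa(1-H)}$ w.o.p. A union bound over the cells meeting $[-\log n,\log n]$ proves the lemma with $\delta_1=\eta\kappa(1-H)/2$. ∎

### 5.5 Proof of Theorem 1

Take $p$ from Lemma 4 and choose $\eta$ in Section 5.4 with $\eta\le\varepsilon/(d+2p+2)$. We work on the events of Lemmas 3, 4 and 6, none of which depends on $I$.

Let $\theta\in\mathcal H$ and $g\in\mathcal G$. Write $F=\theta+g=\sum f_m$, where $f_1-\theta$ is constant on $I$. Put $E=\|F\|_n^2/(nr)$.

The mean of $F^2$ over a cube is at least the variance of any $f_m$ over the corresponding side. So (8) gives, for every thick point $X_i$ and every $m$,

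$$\min_a\int_{X_{i,m}-\Lambda}^{X_{i,m}+\Lambda}(f_m-a)^2\le2\Lambda E. \tag{10}$$

**Part (a).** Since $I$ is well populated, each of its cells contains the first coordinate of a thick point. Divide $I$ into consecutive unions of cells $I_1,\dots,I_k$ with lengths in $[\Lambda/8,\Lambda/2]$. Then $k\le\ell/\Lambda$.

By (10) there are constants $a_j$ with $\int_{I_j\cup I_{j+1}}(f_1-a_j)^2\le2\Lambda E$. Comparing two of these bounds on $I_{j+1}$ gives $|a_j-a_{j+1}|\le8\sqrt E$. Summing along the chain, we get $\int_I(f_1-a_1)^2\le\ell\Lambda^{-2}E$.

Each cell holds at most $\ell nh$ points, and $\theta$ is centered. Hence

$$\|\theta\|_n^2\le\ell\,n\Lambda^{-2}E\le r^{-3}\|F\|_n^2\le n^\varepsilon\|F\|_n^2 .$$

By (2), this proves (a).

**Part (b).** Take a fixed grid of cubes whose side is the power of two in $(\Lambda/2,\Lambda]$. For $m\ge2$, consider the grid intervals that contain the $m$-th coordinate of a thick point. On each of them let $g_m$ be $f_m$ minus its mean over that interval. Put $g_m=0$ elsewhere. Write $|\cdot|$ for the Euclidean norm of the vector of cell values. By (10),

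$$|g_m|^2\le\ell E/h. \tag{11}$$

Let $\theta^\circ\in\mathbb R^n$ agree with $\theta$ at thick points and vanish at the others. Let $N^{(m)}$ be the count matrix of the thick points for coordinates $1$ and $m$. We impose two sets of linear conditions on $\theta$, neither depending on $g$:

1. The vector $\theta^\circ$ sums to zero over the design points in each grid cube. These are at most $\ell\Lambda^{-d}\le r^{-d}$ conditions.
2. For each $m\ge2$, the cell values of $\theta$ are orthogonal to the left singular vectors of $N^{(m)}$ with singular value above $nhr$. By Lemma 4, these are at most $\ell r^{-2p}$ conditions.

Together they define a subspace of codimension at most $n^\varepsilon$. Let $\theta$ belong to it.

Within one grid cube, $F-\theta-\sum_{m\ge2}g_m$ takes a single value at all thick points with first coordinate in $I$. The first set of conditions therefore gives

$$\|\theta^\circ\|_n^2=\langle\theta^\circ,F\rangle-\sum_{m\ge2}\langle\theta^\circ,g_m\rangle .$$

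Since $I$ is well populated, $nh|\theta|^2\le(\log n)\|\theta\|_n^2$. The second set of conditions and (11) then give

$$|\langle\theta^\circ,g_m\rangle|\le nhr\,|\theta|\,|g_m|\le\ell\,r^{1/2}\|\theta\|_n\|F\|_n .$$

On the other hand, Lemma 6 gives $\|\theta^\circ\|_n^2\ge(1-n^{-\delta_1}\log n)\|\theta\|_n^2$. Combining these bounds,

$$(1-n^{-\delta_1}\log n)\,\|\theta\|_n\le(1+\ell r^{1/2})\,\|F\|_n .$$

By (2), $\langle\theta,S\theta\rangle\ge(1-n^{-\delta})\|\theta\|_n^2$ on the subspace, for any $\delta<\min(\delta_1,\eta/2)$. The Courant–Fischer principle yields (b). ∎

### 5.6 Proof of Theorem 2

We may take $\sigma=1$. Apply Theorem 1 with $\varepsilon=a/4$, and call its exponent $\delta_0$. Then

$$\Omega:=S^{-1}-\mathrm{Id}=\Omega_1+\Omega_2,\qquad0\preceq\Omega_1\preceq2n^{-\delta_0}\mathrm{Id},\qquad\Omega_2\succeq0,\quad\operatorname{tr}\Omega_2\le n^{2\varepsilon}.$$

The map $\Psi=S^{-1}P(\mathrm{Id}-\Pi)$ is the identity on $\mathcal H$, vanishes on $\mathcal G$, and satisfies $\Psi\Psi^\top=S^{-1}$. In particular $(\Psi-P)P=0$. So the Gaussian vector $e=\hat\theta-\tilde\theta$ is independent of $\tilde\theta$ and has covariance $\Omega$. Its mean is

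$$b=\Psi\sum_m(f_m-\bar f_m)-P(f_1-\bar f_1),$$

and (B) gives $\|b\|_n^2\le Cn^\varepsilon$. It follows that

$$\boldsymbol E_F\|We\|_n^2\le2n^{-\delta_0}w^2+Cn^{2\varepsilon}.$$

Next,

$$\sqrt2\,w\,(\hat T-\tilde T)=2\langle e,W\tilde\theta\rangle+\{\langle e,We\rangle-\operatorname{tr}(W\Omega)\}.$$

By independence,

$$\begin{aligned}\boldsymbol E_F\langle e,W\tilde\theta\rangle^2&=\operatorname{tr}\{(bb^\top+\Omega)W(\theta\theta^\top+\mathrm{Id})W\}\\&\le Cn^{2\varepsilon}(1+\|W\theta\|_n^2)+2n^{-\delta_0}w^2,\end{aligned}$$

and $\|W\theta\|_n^2\le\sqrt2\,w\,\tau(W)$.

The term in braces has mean $\langle b,Wb\rangle\le Cn^\varepsilon$. Its variance is

$$2\operatorname{tr}(W\Omega W\Omega)+4\langle Wb,\Omega Wb\rangle\le C(n^{-2\delta_0}w^2+n^{4\varepsilon}).$$

Since $w\ge n^{4\varepsilon}$, both (4) and (5) hold for any $\delta<\min(\delta_0,a/2)$. ∎

### 5.7 Proof of Theorem 3

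The rank of $W_J$ lies between $J-q-1$ and $CJ$. So Theorem 2 applies to each of the $O(\log n)$ operators.

Under the null, $W_J\theta=0$. Each $\tilde T(W_J)$ is then a standardized $\chi^2$ variable with polynomially many degrees of freedom. It exceeds $2\sqrt{\log\log n}$ with probability at most $(\log n)^{-2+o(1)}$. A union bound and (5) prove the first claim.

Now suppose that $N_A\ge c\,nh$ for all cells in $I$, and let $\rho$ be the separation in the theorem. Subtracting a constant, we may assume that $f_1$ is uniformly bounded on $I$.

For a polynomial $g$ of degree at most $q$, replacing $f_1-g$ by its empirical cell averages changes its $L_2(I)$ norm by at most $Ch^\beta+Ch\|f_1-g\|_{L_2(I)}$. This uses the equivalence of norms on polynomials. Since $h^\beta=o(\rho)$ and constants can be absorbed into $g$, we get $\|P(f_1-g)\|_n^2\ge cn\rho^2/4$ for all such $g$.

By Taylor's formula, $f_1$ is uniformly within $CJ^{-s}$ of a piecewise polynomial on $J$ pieces. Hence

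$$\|W_J\theta\|_n^2\ge cn\rho^2/4-CnJ^{-2s}.$$

Choose $J\asymp(n/\sqrt{\log\log n})^{2/(4s+1)}$. For large $C_1$ this gives $\tau(W_J)\ge6\sqrt{\log\log n}$. The variance of $\tilde T(W_J)$ is $1+o(\tau(W_J))$. Chebyshev's inequality and (5) finish the proof. ∎

### 5.8 Proof of Theorem 4

**A bound on the power.** We use the classical random sign argument, see Ingster (1993). Let $K$ be a symmetric operator on $\mathbb R^n$ with $0\preceq K\preceq\mathrm{Id}$. Let $e_1,\dots,e_D$ be orthonormal eigenvectors of $P_J(\mathrm{Id}-K)^2$ on $\mathcal H_J$, with eigenvalues $\lambda_l\in[0,1]$. Since $(\mathrm{Id}-K)^2\preceq\mathrm{Id}-K$,

$$\sum_l\lambda_l^2\le\sum_l\lambda_l\le D-\operatorname{tr}(P_JK). \tag{12}$$

Put $b^2=\tau\sqrt{2/D}$ and $\theta=\sigma b\sum_l\epsilon_le_l$, with independent uniform signs $\epsilon_l$. Then $\|\theta\|_n^2=\sigma^2\tau\sqrt{2D}$. Take $F=\theta-K\theta$.

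The vectors $(\mathrm{Id}-K)e_l$ are orthogonal, with squared norms $\lambda_l$. The likelihood ratio of this mixture against $F=0$ is therefore

$$\prod_le^{-b^2\lambda_l/2}\cosh\big(b\sqrt{\lambda_l}\,Z_l\big),$$

where the $Z_l$ are independent standard normal under $F=0$.

Suppose that $D\to\infty$, and pass to a subsequence along which $\tau^2D^{-1}\sum\lambda_l^2\to v^2$. The expansion $\log\cosh z=z^2/2-z^4/12+O(z^6)$ and the central limit theorem show that the log likelihood ratio converges in law to $\mathcal N(-v^2/2,v^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, every test of level $\alpha$ has average power at most

$$\Phi(v-z_\alpha)+o(1). \tag{13}$$

**Part (a).** Here $D=|I|J-1$. With $K=0$, (13) gives $\limsup\pi_n\le\Phi(\tau-z_\alpha)$. This bound also applies to the oracle.

Write $\tau'=\tau(P_J)$. Expanding $\tilde T(P_J)$ and using (5), we obtain, uniformly over the model,

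$$\hat T(P_J)=\tau'+T_0+o_P(1+\tau'),$$

where $T_0$ is a standardized $\chi^2_D$ variable. Reject when $\hat T(P_J)>z_\alpha+\epsilon_n$, with $\epsilon_n\to0$ slowly enough. This test has level $\alpha$ for large $n$, and its worst-case power tends to $\Phi(\tau-z_\alpha)$.

**Part (b).** We construct $K$ so that $-K\theta$ is an admissible second component and $\operatorname{tr}(P_JK)$ is of order $D$.

Divide the first two axes into bins of length $1/J$. Let $N_j$, $N'_k$ and $N_{jk}$ be the marginal and joint counts. For a constant $B$, call $j$ *light* if $N_j\le Bn/J$. Call $k$ *light* if $N'_{k-1}+N'_k+N'_{k+1}\le Bn/J$.

On each axis, the other bins and their neighbors have total length at most $9/B$. The curve moves by more than $1/J$ in only $O(J)=o(n)$ of the intervals $[(i-1)/n,i/n]$. By absolute continuity of $\mu_1$ and $\mu_2$, we can thus fix $B$ so that at least $n\mu_1(I)/2$ design points lie in squares $(j,k)$ with bin $j$ in $I$ and both indices light.

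A curve of finite length meets at most $CJ$ squares. By the Cauchy–Schwarz inequality, the squares just described satisfy

$$\sum N_{jk}^2\ge c_1n^2/J. \tag{14}$$

Let $\chi_k$ be the trapezoidal function of $x_2$ that equals one on bin $k$ and falls linearly to zero across the two adjacent bins. For light $k$ we have $\|\chi_k\|_n^2\le Bn/J$. Put

$$K=\frac J{3Bn}\sum_{k\text{ light}}\chi_k\chi_k^\top .$$

At most three of the $\chi_k$ are nonzero at any point, so $0\preceq K\preceq\mathrm{Id}$.

The normalized indicators of the nonempty bins in $I$ span $\mathcal H_J$ and one further direction. The inner product of $\chi_k$ with the indicator of bin $j$ is at least $N_{jk}$. By (14),

$$\operatorname{tr}(P_JK)\ge\frac J{3Bn}\cdot\frac J{Bn}\cdot\frac{c_1n^2}J-1\ge c_2J .$$

Thus $c_2J\le D\le|I|J$. By (12), $v\le(1-c)\tau$ for some $c>0$ depending only on $x$ and $I$.

It remains to check admissibility. Take $f_1=\theta$, $f_3=\dots=f_d=0$, and

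$$f_2=-\frac J{3Bn}\sum_{k\text{ light}}\langle\chi_k,\theta\rangle\,\chi_k ,$$

so that $F=\theta-K\theta$ on the design. By Hoeffding's inequality, with probability tending to one all coefficients of $f_2$ are at most

$$C\sigma b\sqrt{J/n}\,\log n\le CJ^{1/4}n^{-1/2}\log n .$$

Its Hölder constant of order $\beta$ is then at most $CJ^{\beta+1/4}n^{-1/2}\log n$. This tends to zero because $a'<2/(4\beta+1)$. So the mixture gives probability $1-o(1)$ to $H_1$, and (13) proves the claim. ∎
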